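\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lt}{\mathrm{L}^2}
\newcommand{\dz}[1]{|#1|_{\mathbb{T}}}

\title{\LARGE \bf Positive Observers for an Axial Dispersion Tubular Reactor:\\ The Best Rate with $m$ Sensors Is of Order $16^m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimation of the reactant profile in an isothermal axial dispersion tubular reactor with linear kinetics is considered. The inlet concentration and $m$ exact point measurements are available. The observer must be positive: it is linear and time-invariant, may have infinite memory, and maps nonnegative signals to nonnegative estimates. We ask how fast its error can decay. First, the supremal exponential rate is determined for every sensor configuration, and no order-preserving estimator, even a nonlinear one, can exceed it. Next, the sensor positions are optimized. For fixed reactor parameters, the best rate is of exact order $16^m$, whereas positive Luenberger observers only reach the order $m^2$. These rates are asymptotic in time, and the constants in front of the exponentials are not estimated.
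\end{abstract}

\section{INTRODUCTION}
The concentration profile in a tubular reactor \cite{WDL} can be measured at a few points only, and has to be reconstructed elsewhere by an observer. It is natural to ask that this observer be a positive system, like the reactor. Its estimates are then meaningful as concentrations, and bounds on the measurements translate into bounds on the estimate. Without this requirement, one boundary sensor is enough to obtain any convergence rate; see e.g. \cite{SK}. With it, the rate is limited. Piengeon and Winkin \cite{PW} regulate the reactor by means of an observer with output injection at the outlet. For the gains that they single out on grounds of positivity, the decay rate of the error remains bounded, however large the gain. This raises two questions. Is the saturation due to positivity itself or to the structure of the observer? And how much is gained by adding a sensor?

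Positive observers have been studied for finite-dimensional systems in \cite{vdH,HvS,BA} and more recently in \cite{ORT}, and for infinite-dimensional systems in \cite{BAL}. A trade-off between rate and sensitivity is analyzed in \cite{MM}. The closest work in spirit is that of Back and Astolfi \cite{BA}, who go beyond the Luenberger structure, in finite dimension, by means of coordinate changes and positive realizations. For parabolic equations, local injection at $m$ nodes is known to give rates of order $m^2$; see e.g. \cite{AT}. However, we know of no earlier result on the best rate over all positive observers of such an equation, or on its dependence upon the number of sensors.

Our main result, Theorem~\ref{th:main}, states that with $m$ optimally placed point sensors and a known inlet concentration, this rate lies between two constant multiples of $16^m$. For fixed reactor parameters, an asymptotic rate $\alpha$ thus requires $\frac14\log_2\alpha+O(1)$ sensors, while positive Luenberger observers require a number of order $\sqrt\alpha$. The proof relies on an exact formula for the best rate of a given configuration (Theorem~\ref{th:rate}), which turns sensor placement into a problem of Diophantine approximation. For the single outlet sensor of \cite{PW}, an optimal observer is given in closed form.

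Several ideas are borrowed. The sign condition in Theorem~\ref{th:rate} is akin to Brammer's condition for controllability with positive controls \cite{Br}. The observers are built by adapting quasi-static deformations \cite{CT} and the staircase argument \cite{PZ}, with steady states replaced by exponential solutions. The sensor positions are inspired by the independent sets in powers of circular graphs of Polak and Schrijver \cite[Theorem 9.3.3]{Po}. The matching upper bound uses dissociated sets in the manner of Chang \cite{Ch}.

Section~\ref{s:model} states the problem and treats Luenberger observers. The best rate for given sensors is derived in Section~\ref{s:rate}, and the sensors are optimized in Section~\ref{s:place}. Numerical values are reported in Section~\ref{s:num}, and Section~\ref{s:conc} concludes.

We use the following notation. All function spaces are real, and inequalities are understood componentwise and almost everywhere. The norm and inner product of $\Lt(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We set $V:=\mathrm{H}^1(0,1)$, with dual $V'$. Positive and negative parts are written $f^\pm$, and $\dz{\theta}$ is the distance from $\theta\in\R$ to the nearest integer.

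\section{MODEL AND PROBLEM FORMULATION}\label{s:model}
As in \cite{PW}, the reactant concentration obeys the dimensionless equation
\begin{equation}\label{eq:plant}
\frac{\partial c}{\partial\tau}=\frac1{Pe}\frac{\partial^2c}{\partial\zeta^2}-\frac{\partial c}{\partial\zeta}-rc,\qquad \zeta\in[0,1],\ \tau\ge0,
\end{equation}
with $c(\cdot,0)=c_0\in\Lt(0,1)$ and Danckwerts' conditions
\begin{equation}\label{eq:bc}
\frac1{Pe}\frac{\partial c}{\partial\zeta}(0,\tau)-c(0,\tau)=-c_{in}(\tau),\quad\frac{\partial c}{\partial\zeta}(1,\tau)=0.
\end{equation}
The Peclet and Damk\"ohler numbers $Pe>0$ and $r>0$ are fixed. Sensors located at $\xi=(\xi_1,\dots,\xi_m)\in[0,1]^m$, $m\ge1$, deliver $y_j(\tau)=c(\xi_j,\tau)$. We call $Y:=(c_{in},y_1,\dots,y_m)$ the \emph{record}.

An \emph{estimator} is a causal map $\mathcal E:Y\mapsto\tilde c$ from $\Lt_{loc}(\R_+;\R^{m+1})$ to $\Lt_{loc}(\R_+;\Lt(0,1))$. It is \emph{monotone} if $Y\le Y'$ implies $\mathcal E(Y)\le\mathcal E(Y')$. A \emph{positive observer} is a linear time-invariant estimator that maps nonnegative signals to nonnegative estimates. Every positive observer is monotone.

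An estimator has \emph{rate} $\alpha$ if, for all $c_0\ge0$ and $c_{in}\ge0$, there is a constant $C$ such that
\begin{equation}\label{eq:rate}
\|\tilde c(\cdot,\tau)-c(\cdot,\tau)\|\le Ce^{-\alpha\tau}\quad\text{for a.e. }\tau\ge1.
\end{equation}
The rate is \emph{uniform} if \eqref{eq:rate} holds for all $c_0$ and $c_{in}$, of any sign, with $C=C_\alpha\|c_0\|$. Our goal is to determine
\begin{align*}
\alpha^*(\xi)&:=\sup\{\text{uniform rates of positive observers}\},\\
\alpha_m&:=\sup\{\alpha^*(\xi):\xi\in[0,1]^m\}.
\end{align*}

Let $a:=Pe/2$ and $\omega:=r+Pe/4$. The standard substitution
\[
c(\zeta,\tau)=e^{a\zeta-\omega\tau}w(x,t),\qquad x=1-\zeta,\quad t=\tau/Pe,
\]
transforms \eqref{eq:plant}-\eqref{eq:bc} into $w_t=w_{xx}$ with
\[
w_x(0,t)=aw(0,t),\qquad w_x(1,t)+aw(1,t)=z_0(t),
\]
where $z_0(t):=Pe\,e^{\omega\tau}c_{in}(\tau)$. The outlet is now at $x=0$. The measurements become $z_j(t):=w(x_j,t)$, where $x_j:=1-\xi_j$. The substitution preserves the linearity, time invariance and monotonicity of estimators. A decay $e^{-\mu^2t}$ for $w$ corresponds to the rate
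\begin{equation}\label{eq:Lambda}
\Lambda(\mu):=r+\frac{Pe}4+\frac{\mu^2}{Pe}
\end{equation}
for $c$. We equip $V$ with the inner product
\[
Q(f,h):=\langle f',h'\rangle+af(0)h(0)+af(1)h(1),
\]
so that the dynamics reads
\begin{equation}\label{eq:weak}
\tfrac{\rm d}{{\rm d}t}\langle w,f\rangle+Q(w,f)=z_0f(1),\qquad f\in V.
\end{equation}
Solutions are understood in $\Lt_{loc}(\R_+;V)\cap\mathrm H^1_{loc}(\R_+;V')$.

For $\mu>0$, let $\beta=\beta(\mu):=\arctan(a/\mu)\in(0,\pi/2)$ and
\[
\psi_\mu(x):=\cos(\mu x-\beta),\quad\Delta(\mu):=-\sqrt{\mu^2+a^2}\,\sin(\mu-2\beta).
\]
Then $\psi_\mu'(0)=a\psi_\mu(0)$ and $\psi_\mu'(1)+a\psi_\mu(1)=\Delta(\mu)$, whence
\begin{equation}\label{eq:green}
Q(\psi_\mu,f)-\mu^2\langle\psi_\mu,f\rangle=\Delta(\mu)f(1),\qquad f\in V.
\end{equation}
The eigenvalues of $Q$ are therefore simple and equal to $\mu_n^2$, $n\ge1$, where
\begin{equation}\label{eq:mun}
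\mu_n-2\beta(\mu_n)=(n-1)\pi,\qquad (n-1)\pi<\mu_n<n\pi.
\end{equation}
The normalized eigenfunctions $\phi_n:=\psi_{\mu_n}/\|\psi_{\mu_n}\|$ are uniformly bounded. The function $\phi(x):=\psi_{\mu_1}(x)=\cos(\mu_1(x-\frac12))$ is strictly positive on $[0,1]$.

Let us first examine the classical design. A \emph{Luenberger observer} is given by $\tilde w(0)=0$ and
\[
\tfrac{\rm d}{{\rm d}t}\langle\tilde w,f\rangle+Q(\tilde w,f)=z_0f(1)+\sum_{j=1}^m\big(z_j-\tilde w(x_j)\big)\!\int\! f\,{\rm d}G_j,
\]
where the gains $G_j$ are finite measures on $[0,1]$. This covers distributed, pointwise and boundary injection. As usual, it is called positive if all $G_j\ge0$ and if the error semigroup, which is associated with the form
\[
Q_G(h,f):=Q(h,f)+\sum_{j=1}^mh(x_j)\int f\,{\rm d}G_j,
\]
is positive.

\begin{proposition}\label{pr:luen}
The supremum of the rates of positive Luenberger observers, over all gains and all positions of $m$ sensors, is $\Lambda(\mu_{m+1})$.
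\end{proposition}
\begin{proof}
By \cite[Theorem 2.6]{Ou}, the error semigroup is positive if, and only if, $Q_G(f^+,f^-)\le0$ for all $f\in V$. Since $Q(f^+,f^-)=0$ and $G_j\ge0$, this means that $f^+(x_j)\int f^-{\rm d}G_j=0$ for all $j$ and $f$. Taking $f(x)=\varepsilon-|x-x_j|$ with $\varepsilon\downarrow0$ shows that the admissible gains are exactly $G_j=g_j\delta_{x_j}$ with $g_j\ge0$.

The form $Q_G$ is then symmetric, and the best rate of the observer is $\Lambda(\nu)$, where $\nu^2$ is its least eigenvalue. Some nonzero combination of $\phi_1,\dots,\phi_{m+1}$ vanishes at every $x_j$, so that $\nu\le\mu_{m+1}$. As all $g_j\to\infty$, the compactness of $V\subset C[0,1]$ gives
\[
\nu^2\to\min\{Q(f,f):\|f\|=1,\ f(x_1)=\dots=f(x_m)=0\}.
\]
If the $x_j$ are the $m$ zeros of $\phi_{m+1}$, this minimum is $\mu_{m+1}^2$, because $\phi_{m+1}$ is an eigenfunction of constant sign on each subinterval.
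\end{proof}

The observer of \cite{PW}, with gain $\gamma\le0$, is the case $m=1$, $x_1=0$, $g_1=-\gamma Pe$. As $\gamma\to-\infty$, its rate increases to $\Lambda(\mu_D)$, where $\mu_D\in(\pi/2,\pi)$ solves $\tan\mu_D=-\mu_D/a$.

\section{OPTIMAL POSITIVE OBSERVERS}\label{s:rate}
In this section the sensors are fixed. By \eqref{eq:green}, $e^{-\mu^2t}\psi_\mu$ is a solution of \eqref{eq:weak} whose record $(z_0,\dots,z_m)$ is $e^{-\mu^2t}p(\mu)$, where
\[
p(\mu):=\big(\Delta(\mu),\psi_\mu(x_1),\dots,\psi_\mu(x_m)\big).
\]
Call a vector \emph{mixed} if it has a strictly positive and a strictly negative entry, and define
\begin{equation}\label{eq:mustar}
\mu_*:=\min\{\mu>\mu_1:\ p(\mu)\text{ is not mixed}\}.
\end{equation}
This minimum exists. Indeed, being mixed is an open condition, and $p(\mu)$ is mixed just to the right of $\mu_1$, where $\Delta<0<\psi_\mu$. Moreover, Dirichlet's theorem (recalled in Section~\ref{s:place}) provides arbitrarily large integers $d$ with $\dz{dx_j}\le1/8$ for all $j$, and then $p(2\pi d)\ge0$ once $d$ is large.

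\begin{lemma}\label{le:obstr}
No monotone estimator has a rate larger than $\Lambda(\mu_*)$.
\end{lemma}
\begin{proof}
Choose $\epsilon\in\{-1,1\}$ such that $\epsilon p(\mu_*)\ge0$, and let $\psi:=\epsilon\psi_{\mu_*}$. Taking $f=\phi$ in \eqref{eq:green} gives
\[
(\mu_1^2-\mu_*^2)\langle\psi,\phi\rangle=\epsilon\Delta(\mu_*)\phi(1)\ge0.
\]
Hence $\langle\psi,\phi\rangle\le0$, and so $\psi^-\ne0$. Consider
\[
w^1:=e^{-\mu_1^2t}\phi/\min\phi,\qquad w^2:=w^1+e^{-\mu_*^2t}\psi.
\]
These are nonnegative solutions with nonnegative inputs, and the record of $w^2$ dominates that of $w^1$. Their estimates thus satisfy $\tilde w^2\ge\tilde w^1$, that is,
\[
(\tilde w^2-w^2)-(\tilde w^1-w^1)\ge-e^{-\mu_*^2t}\psi.
\]
It follows that $\|\tilde w^2-w^2\|+\|\tilde w^1-w^1\|\ge e^{-\mu_*^2t}\|\psi^-\|$ for a.e. $t$.
\end{proof}

To show that there is no other obstruction, we use the adjoint system with controls $k_1,\dots,k_m$ and output $k_0$:
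\begin{equation}\label{eq:adj}
\begin{aligned}
\tfrac{\rm d}{{\rm d}t}\langle v,f\rangle+Q(v,f)&=-\sum_{j=1}^mk_j(t)f(x_j),\quad f\in V,\\
k_0(t)&:=v(1,t).
\end{aligned}
\end{equation}
Integrating the derivative of $s\mapsto\langle w(t-s),v(s)\rangle$ over $[0,t]$ yields
\begin{equation}\label{eq:dual}
\langle w(t),v(0)\rangle=\langle w(0),v(t)\rangle+\sum_{j=0}^m\int_0^tk_j(s)z_j(t-s)\,{\rm d}s.
\end{equation}
The task is therefore to make $v$ decay fast while $k:=(k_0,\dots,k_m)$ stays nonnegative. The next lemma does so without the sign constraint.

\begin{lemma}\label{le:corr}
There are $K>0$ and a linear map that assigns to each $\rho\in V$ a solution $(v^\rho,k^\rho)$ of \eqref{eq:adj} with $v^\rho(0)=\rho$ and
\[
\|v^\rho(t)\|_V+\max_{0\le j\le m}|k_j^\rho(t)|\le Ke^{-\mu_*^2t}\|\rho\|_V,\qquad t\ge0.
\]
\end{lemma}
\begin{proof}
The coefficients $v_n:=\langle v,\phi_n\rangle$ satisfy
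\[
\dot v_n=-\mu_n^2v_n-\sum_{j=1}^mk_j\phi_n(x_j).
\]
Let $N$ be such that $\mu_N<\mu_*\le\mu_{N+1}$. For each $n\le N$, some $\phi_n(x_j)$ is nonzero. This is clear for $n=1$, and for $n\ge2$ it holds because $p(\mu_n)$ is mixed. As the eigenvalues are distinct, the first $N$ equations are controllable.

Apply the minimum-energy control that steers these $N$ coefficients to zero at $t=1$, and no control afterwards. This control is linear in $\rho$ and bounded by $C\|\rho\|$. Hence
\[
|v_n(t)|\le|v_n(0)|+C'\mu_n^{-2}\|\rho\|\quad\text{for all }n\text{ and }t\le1.
\]
Since $\|v\|_V^2=\sum\mu_n^2v_n^2$ and $\sum\mu_n^{-2}<\infty$, we get $\|v(t)\|_V\le C''\|\rho\|_V$ on $[0,1]$. For $t\ge1$, $\|v(t)\|_V\le e^{-\mu_{N+1}^2(t-1)}\|v(1)\|_V$. Finally, $|k_0|\le a^{-1/2}\|v\|_V$.
\end{proof}

These corrections will be superposed on exponential solutions whose vector $k$ is strictly positive. Such solutions are parameterized by the set
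\[
\Omega:=\{(\mu,q)\in(\mu_1,\mu_*)\times(0,\infty)^{m+1}:\ q\cdot p(\mu)=0\}.
\]

\begin{lemma}\label{le:modes}
The set $\Omega$ is path connected and projects onto $(\mu_1,\mu_*)$. For $(\mu,q)\in\Omega$, there is a unique $\varphi\in V$ such that $\varphi(1)=q_0$ and
\begin{equation}\label{eq:mode}
Q(\varphi,f)-\mu^2\langle\varphi,f\rangle=-\sum_{j=1}^mq_jf(x_j),\qquad f\in V.
\end{equation}
This profile $\varphi$ depends continuously on $(\mu,q)$, and $(v,k)=e^{-\mu^2t}(\varphi,q)$ solves \eqref{eq:adj}.
\end{lemma}
\begin{proof}
On $(\mu_1,\mu_*)$, both parts $p^\pm$ of $p=p(\mu)$ are nonzero. With $\mathbf 1:=(1,\dots,1)$, the vector
\[
q(\mu):=\mathbf 1+\frac{\mathbf 1\cdot p^-}{p^+\cdot p^+}\,p^++\frac{\mathbf 1\cdot p^+}{p^-\cdot p^-}\,p^-
\]
is continuous in $\mu$, strictly positive and orthogonal to $p$. Since the fibers of $\Omega$ are convex, the first claim follows.

For $(\mu,q)\in\Omega$, set
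\begin{align*}
\varphi(x):={}&q_0\Big(\cos(\mu(1-x))+\frac a\mu\sin(\mu(1-x))\Big)\\
&+\frac1\mu\sum_{j=1}^mq_j\sin\big(\mu(x_j-x)^+\big).
\end{align*}
This element of $V$ is continuous in $(\mu,q)$, and $\varphi(1)=q_0$. Integration by parts gives \eqref{eq:mode} with an additional term $Rf(0)$ on the right, where $R$ does not depend on $f$. Choosing $f=\psi_\mu$ and using \eqref{eq:green}, we find $R\cos\beta=q\cdot p(\mu)=0$. Thus $R=0$.

The difference $h$ of two solutions satisfies $h''+\mu^2h=0$, $h(1)=0$ and $h'(1)=-ah(1)=0$, so it vanishes. The last claim is immediate from \eqref{eq:mode}.
\end{proof}

\begin{lemma}\label{le:steer}
Let $\mu\in(\mu_1,\mu_*)$. There is a linear map that assigns to each $v^0\in\Lt(0,1)$ a solution $(v,k)$ of \eqref{eq:adj} with $v(0)=v^0$, such that:
\begin{itemize}
\item[(i)] $\|v(t)\|\le Ce^{-\mu^2t}\|v^0\|$ for all $t\ge0$, and $\|k\|_{\Lt(\R_+)}\le C\|v^0\|$;
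\item[(ii)] $k\ge0$ whenever $v^0\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
The idea is to bring $v$ close to one of the solutions of Lemma~\ref{le:modes}, and then to move it slowly through $\Omega$.

\emph{Step 1: a starting point in $\Omega$.} Consider the symmetric form $Q_G$ with $G_j=g\delta_{x_j}$, $g>0$. Let $\sigma_0^2$ be its least eigenvalue. If $f$ minimizes the Rayleigh quotient, so does $|f|$. A nonnegative eigenfunction cannot vanish on $[0,1]$, since its Cauchy data would be zero at that point. Hence $\sigma_0^2$ is simple and has a normalized eigenfunction $\varphi_0$ with $\min\varphi_0>0$.

The Rayleigh quotient gives $\mu_1^2<\sigma_0^2\le\mu_1^2+g\sum_j\phi_1(x_j)^2$. Fix $g$ so small that $\sigma_0<\mu_*$. Then $\varphi_0$ satisfies \eqref{eq:mode} with the frequency $\sigma_0$ and the vector
\[
q^0:=\big(\varphi_0(1),g\varphi_0(x_1),\dots,g\varphi_0(x_m)\big).
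\]
Testing with $\psi_{\sigma_0}$ shows that $q^0\cdot p(\sigma_0)=0$. Thus $(\sigma_0,q^0)\in\Omega$, with profile $\varphi_0$.

\emph{Step 2: a chain of profiles.} Join $(\sigma_0,q^0)$ by a path in $\Omega$ to a point of frequency $\mu$. Let $\eta>0$ be the least value of the entries of $q$ along the path, and let $\delta:=\eta/(2K)$. By uniform continuity, the path contains points $(\sigma_i,q^i)$, $i=0,\dots,I$, with $\sigma_I=\mu$, whose profiles satisfy $\|\varphi_{i+1}-\varphi_i\|_V\le\delta$. Choose $T>0$ such that
\begin{equation}\label{eq:T}
2Ke^{-(\mu_*^2-\sigma_i^2)T}\le1,\qquad i=0,\dots,I.
\end{equation}

\emph{Step 3: the initial phase.} On an interval $[0,t_0]$, $t_0\ge1$, use the feedback $k_j=gv(x_j)$, $j\ge1$. Then $v$ follows the semigroup of $Q_G$, which is positive by the proof of Proposition~\ref{pr:luen}. So (ii) holds on $[0,t_0]$. Set
\[
A_0:=e^{-\sigma_0^2t_0}\langle v^0,\varphi_0\rangle,\qquad\rho_0:=v(t_0)-A_0\varphi_0.
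\]
Let $\lambda>\sigma_0^2$ be the second eigenvalue of $Q_G$. Expanding in eigenfunctions and using the embedding $\mathrm L^1(0,1)\subset V'$, we obtain
\[
\|\rho_0\|_V\le Ce^{-\lambda t_0}\|v^0\|_{V'}\le C'e^{-\lambda t_0}\|v^0\|_{\mathrm L^1},
\]
with constants independent of $t_0\ge1$. For $v^0\ge0$, we also have $A_0\ge e^{-\sigma_0^2t_0}(\min\varphi_0)\|v^0\|_{\mathrm L^1}$. We can therefore fix $t_0$ such that $\|\rho_0\|_V\le2\delta A_0$ for all $v^0\ge0$.

\emph{Step 4: following the chain.} Let $t_i:=t_0+iT$ for $i\le I$, and $t_{I+1}:=\infty$. Define recursively $A_{i+1}:=e^{-\sigma_i^2T}A_i$, $\rho_i:=v(t_i)-A_i\varphi_i$ and, for $0\le s<t_{i+1}-t_i$,
\[
(v,k)(t_i+s):=A_ie^{-\sigma_i^2s}(\varphi_i,q^i)+(v^{\rho_i},k^{\rho_i})(s),
\]
where $v(t_i)$ is the final state of the previous phase. This is a solution of \eqref{eq:adj}. The finitely many $A_i\in\R$ and $\rho_i\in V$ are bounded linear functions of $v^0$. Since $\sigma_I=\mu<\mu_*$, Lemma~\ref{le:corr} and the energy estimate on $[0,t_0]$ give (i).

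Now let $v^0\ge0$ and suppose that $\|\rho_i\|_V\le2\delta A_i$, which is true for $i=0$. During the $i$th phase, for $j=0,\dots,m$,
\[
k_j(t_i+s)\ge A_i\big(\eta e^{-\sigma_i^2s}-2\delta Ke^{-\mu_*^2s}\big)\ge0.
\]
If $i<I$, then $\rho_{i+1}=A_{i+1}(\varphi_i-\varphi_{i+1})+v^{\rho_i}(T)$. By \eqref{eq:T},
\[
\|\rho_{i+1}\|_V\le\delta A_{i+1}+2\delta A_iKe^{-\mu_*^2T}\le2\delta A_{i+1}.
\]
Statement (ii) follows by induction.
\end{proof}

We can now compute the best rate of any sensor configuration.

\begin{theorem}\label{th:rate}
For every $\xi\in[0,1]^m$,
\[
\alpha^*(\xi)=\Lambda(\mu_*),
\]
where $\Lambda$ and $\mu_*$ are given by \eqref{eq:Lambda} and \eqref{eq:mustar}. More precisely, every $\alpha<\Lambda(\mu_*)$ is a uniform rate of some positive observer, and no monotone estimator, even nonlinear or time-varying, has a rate $\alpha>\Lambda(\mu_*)$.
\end{theorem}
\begin{proof}
The last statement is Lemma~\ref{le:obstr}. Let $\mu\in(\mu_1,\mu_*)$, and let $v^0\mapsto(v,k)$ be the map of Lemma~\ref{le:steer}. For any locally square integrable $z=(z_0,\dots,z_m)$, the formula
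\[
\langle\tilde w(t),v^0\rangle:=\sum_{j=0}^m\int_0^tk_j(s)z_j(t-s)\,{\rm d}s,\qquad v^0\in\Lt(0,1),
\]
defines $\tilde w(t)\in\Lt(0,1)$, with $\|\tilde w(t)\|\le C\|z\|_{\Lt(0,t)}$. The map $z\mapsto\tilde w$ is linear, causal and time-invariant. It is positive by Lemma~\ref{le:steer}(ii).

If $z$ is the record of a solution $w$, then \eqref{eq:dual} gives
\begin{equation}\label{eq:err}
\langle w(t)-\tilde w(t),v^0\rangle=\langle w(0),v(t)\rangle.
\end{equation}
By Lemma~\ref{le:steer}(i), $\|w(t)-\tilde w(t)\|\le Ce^{-\mu^2t}\|w(0)\|$. Thus $\Lambda(\mu)$ is a uniform rate, and $\mu$ can be taken arbitrarily close to $\mu_*$.
\end{proof}

For the outlet sensor of \cite{PW}, the supremum is attained by a simple observer. Let $\hat c$ be the solution of \eqref{eq:plant}-\eqref{eq:bc} with input $c_{in}$ and zero initial state, and let $\Phi(\zeta):=e^{a\zeta}\cos(\mu_1(\zeta-\frac12))$.

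\begin{proposition}\label{pr:outlet}
If $m=1$ and $\xi_1=1$, then $\alpha^*(\xi)=\Lambda(\mu_2)>\Lambda(\mu_D)$. Moreover,
\begin{equation}\label{eq:explicit}
\tilde c(\zeta,\tau):=\hat c(\zeta,\tau)+\frac{\Phi(\zeta)}{\Phi(1)}\big(y_1(\tau)-\hat c(1,\tau)\big)
\end{equation}
is a positive observer with uniform rate $\Lambda(\mu_2)$.
\end{proposition}
\begin{proof}
Here $p(\mu)=(\Delta(\mu),\cos\beta)$, so that $\mu_*=\mu_2>\pi>\mu_D$. In the new variables, \eqref{eq:explicit} reads
\[
\frac{\tilde w(x,t)}{\phi(x)}=\frac{\hat w(x,t)}{\phi(x)}-\frac{\hat w(0,t)}{\phi(0)}+\frac{z_1(t)}{\phi(0)}.
\]
For positivity, it suffices to show that $\hat w/\phi$ is nondecreasing in $x$ when $z_0\ge0$. By density, we may take $z_0\in C_c^\infty(0,\infty)$, so that $\hat w$ is smooth. The Darboux--Crum transform \cite{Cr} $h:=\phi\,(\hat w/\phi)_x$ satisfies
\[
h_t=h_{xx}-2\mu_1^2\phi^{-2}h,\qquad h(0,t)=0,\quad h(1,t)=z_0(t),
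\]
and $h(\cdot,0)=0$. The maximum principle gives $h\ge0$.

Finally, $w-\tilde w=e-e(0,t)\phi/\phi(0)$, where $e:=w-\hat w$ is the solution with zero input issued from $w(0)$. The first mode of $e$ cancels in this expression. The sum of the other modes is $O(e^{-\mu_2^2t}\|w(0)\|)$ in $V$ for $t\ge1/Pe$.
\end{proof}

\begin{remark}
(i) A high rate does not amplify bounded measurement errors. Let $\bar c$ be the steady profile for $c_{in}=1$, and $\bar Y$ its record. For a positive observer with a positive rate, $\mathcal E(\bar Y)$ is nondecreasing in time, by positivity and time invariance, and it tends to $\bar c$. Hence a perturbation of the record bounded in modulus by $\varepsilon\bar Y$ changes the estimate by at most $\varepsilon\bar c$, whatever the rate.

(ii) The observers of Theorem~\ref{th:rate} can be used in the feedback $c_{in}=\kappa\tilde c(0,\cdot)$ of \cite{PW}. By \eqref{eq:err}, the error does not depend on the input and follows the semigroup of $Q_G$ up to time $t_0$. Afterwards it decays exponentially in $V$, because $A_0$ and $\rho_0$ are controlled by $\|v^0\|_{V'}$. The loop thus reads $c_{in}=\kappa(u+H*c_{in})$. Here $u$ is the inlet estimate for zero input, and $H(\tau)=\sum_n\phi_n(1)^2e^{-\Lambda(\mu_n)\tau}$. If $0\le\kappa<1/\int_0^\infty H$, the Neumann series converges in an exponentially weighted $\Lt$ space. For $c_0\ge0$ we have $u\ge0$, so $c_{in}$, $c$ and $\tilde c$ are nonnegative, and $c$ and $\tilde c$ tend to zero exponentially.

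(iii) Truncating the output of an arbitrary fast observer at zero also produces nonnegative estimates. By Lemma~\ref{le:obstr}, such an estimator cannot be monotone if its rate exceeds $\alpha^*(\xi)$.
\end{remark}

\section{OPTIMAL SENSOR PLACEMENT}\label{s:place}
It remains to maximize $\mu_*$. Set
\[
s:=\frac\mu{2\pi},\qquad b:=\frac{\beta(\mu)}{2\pi},\qquad B:=\frac{Pe}{8\pi^2}.
\]
Then $0<b<1/4$ and $b\le B/s$. Moreover,
\begin{align}
\Delta(\mu)\ge0&\iff s-2b\in\mathbb Z+[-\tfrac12,0],\label{eq:I}\\
\psi_\mu(x)\ge0&\iff\dz{sx-b}\le\tfrac14.\label{eq:S}
\end{align}
In the following configuration, each sensor of the last group tests one digit of an expansion in base $4$.

\begin{lemma}\label{le:place}
Let $\ell\ge1$ be the least integer such that $L:=2^\ell>\frac34+12B$, and let $n\ge0$. Place $m=\ell+n+2$ sensors at the distances
\begin{equation}\label{eq:pos}
0,\qquad2^{-i}\ \ (0\le i\le\ell),\qquad\frac3{4^jL}\ \ (1\le j\le n)
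\end{equation}
from the outlet. Then
\begin{equation}\label{eq:low}
\frac{\mu_*}{2\pi}\ge\frac{L(4^n+2)}3-\frac14.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mu=\mu_*$. Since $\psi_\mu(0)>0$ and $p(\mu)$ is not mixed, $p(\mu)\ge0$. As $\mu>\mu_1$, we have $s-2b>0$. So \eqref{eq:I} gives $s=d+\theta$, with an integer $d\ge1$ and $2b-\frac12\le\theta\le2b$. Condition \eqref{eq:S} at $x=1$ improves this to
\begin{equation}\label{eq:theta}
b-\tfrac14\le\theta\le2b.
\end{equation}

We claim that $L$ divides $d$. Otherwise, $d$ is an odd multiple of $2^{i-1}$ for some $1\le i\le\ell$, and
\[
s2^{-i}-b\equiv\tfrac12+(\theta2^{-i}-b)\pmod1.
\]
By \eqref{eq:theta}, $-\frac14<-\frac18-\frac b2\le\theta2^{-i}-b\le0$. This contradicts \eqref{eq:S} at $x=2^{-i}$. Thus $d=Lu$ for an integer $u\ge1$.

Suppose next that $3u-1<4^n$. This integer is not divisible by $3$, so its digits in base $4$ do not all belong to $\{0,3\}$. Choose $1\le j\le n$ such that the digit of $4^{j-1}$ is $1$ or $2$. Then $3u\equiv R\pmod{4^j}$ for an integer $R$ with
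\[
4^{j-1}+1\le R\le3\cdot4^{j-1}.
\]
In addition, $4^j\le4(3u-1)\le12s/L$, because $s\ge Lu-\frac14$. Hence $4^jb\le12B/L$. At the sensor $x=3/(4^jL)$,
\[
sx-b\equiv4^{-j}(R+\varepsilon)\pmod1,\qquad\varepsilon:=\frac{3\theta}L-4^jb.
\]
From \eqref{eq:theta} and $L\ge2$, we obtain
\[
-1<-\frac{3/4+12B}L\le\varepsilon\le3b-4b<0.
\]
Therefore $4^{-j}(R+\varepsilon)\in(\frac14,\frac34)$, which contradicts \eqref{eq:S}.

Consequently $3u\ge4^n+1$, and even $3u\ge4^n+2$ since $4^n\equiv1\pmod3$. Now $s\ge Lu-\frac14$ gives \eqref{eq:low}.
\end{proof}

For the converse, we need two classical facts.
\begin{itemize}
\item[\textbf{(A)}] Dirichlet's theorem: for $\theta_1,\dots,\theta_h\in\R$ and an integer $P\ge1$, there is an integer $1\le d\le P^h$ such that $\dz{d\theta_j}\le1/P$ for all $j$.
\item[\textbf{(B)}] The large sieve inequality \cite[Theorem 1]{MV}, in dual form: if $D\ge1$ is an integer and $\theta_1,\dots,\theta_R\in\R$ satisfy $\dz{\theta_i-\theta_j}\ge1/D$ for $i\ne j$, then
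\[
\sum_{d=1}^D\Big|\sum_{j=1}^Re^{2\pi{\rm i}d\theta_j}\Big|^2\le2DR.
\]
\end{itemize}
If the phase $b$ were absent from \eqref{eq:S}, then \textbf{(A)} with $P=4$ would be enough. The next lemma shows that the phase costs only a constant factor, independent of $m$.

\begin{lemma}\label{le:dir}
For each $B>0$, there is a constant $C_B$ with the following property. For all $m\ge1$ and $x\in\R^m$, some integer $1\le d\le C_B4^m$ satisfies
\begin{equation}\label{eq:good}
\dz{dx_j}\le\frac14-\frac Bd,\qquad j=1,\dots,m.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that \eqref{eq:good} fails for $d=1,\dots,N$. It suffices to prove that $N+1\le C_B4^m$.

The function $\chi(\theta):=(1-4\dz\theta)^+$ has mean $1/4$ and nonnegative, summable Fourier coefficients. Let $F(d):=\prod_j\chi(dx_j)$. Expanding each factor and keeping only the zero frequency, we get
\[
\sum_{d,d'=0}^NF(d-d')\ge4^{-m}(N+1)^2.
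\]
Since $F$ is even and nonnegative, with $F(0)=1$,
\begin{equation}\label{eq:fejer}
N+1\le4^m\Big(1+2\sum_{d=1}^NF(d)\Big).
\end{equation}
We have $\chi(\theta)\le\cos^2(\pi\theta)$ everywhere, and $\cos^2(\pi\theta)\ge\frac12$ on the support of $\chi$. For $1\le d\le N$, the failure of \eqref{eq:good} makes one factor of $F(d)$ at most $4B/d$. Hence
\begin{equation}\label{eq:FW}
F(d)\le\frac{8B}dW(d),\qquad W(d):=\prod_{j=1}^m\cos^2(\pi dx_j).
\end{equation}

Fix $D=2^i<2N$, $i\ge0$. Call $S\subset\{1,\dots,m\}$ \emph{separated} if the sums $x_J:=\sum_{j\in J}x_j$, $J\subset S$, satisfy $\dz{x_J-x_{J'}}\ge1/D$ whenever $J\ne J'$. Let $S$ be a maximal separated set, possibly empty, and let $h$ be its cardinality. Then
\[
W(d)\le\prod_{j\in S}\cos^2(\pi dx_j)=4^{-h}\Big|\sum_{J\subset S}e^{2\pi{\rm i}dx_J}\Big|^2.
\]
By \textbf{(B)}, $\sum_{d=1}^DW(d)\le2D\,2^{-h}$, so that
\begin{equation}\label{eq:block}
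\sum_{D/2<d\le D}\frac{W(d)}d\le4\cdot2^{-h}.
\end{equation}

Let us bound $h$ from below. If $j\notin S$, two subset sums of $S\cup\{j\}$ are at distance less than $1/D$ modulo $1$, and exactly one of them involves $j$. Thus every $x_j$ lies within $1/D$, modulo $1$, of a combination of the $x_l$, $l\in S$, with coefficients in $\{-1,0,1\}$.

Let $d_0:=\lceil8B\rceil$. If $h\ge1$, then \textbf{(A)} provides a multiple $d$ of $d_0$ such that
\[
d_0\le d\le d_0(16h)^h\le d_02^{4h^2},\qquad\dz{dx_l}\le\frac1{16h}\ \ (l\in S).
\]
If $h=0$, take $d=d_0$. In both cases, $\dz{dx_j}\le\frac1{16}+\frac dD$ for all $j$. If $16d\le D$, then $d\le N$ and $\dz{dx_j}\le\frac18\le\frac14-\frac Bd$, contrary to our assumption. Therefore $2^i<16d_02^{4h^2}$, which gives
\[
h\ge\tfrac12\sqrt{(i-i_0)^+},\qquad i_0:=\log_2(16d_0).
\]
The intervals $(D/2,D]$ cover $\{1,\dots,N\}$. Combining \eqref{eq:fejer}--\eqref{eq:block}, we obtain
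\[
N+1\le4^m\Big(1+64B\sum_{i\ge0}2^{-\frac12\sqrt{(i-i_0)^+}}\Big).
\]
The series converges, and its sum depends only on $B$.
\end{proof}

The two lemmas lead to the main result.

\begin{theorem}\label{th:main}
There are constants $C_1,C_2>0$, depending only on $Pe$, such that for all $m\ge1$,
\[
C_1\,16^m\le\alpha_m-r-\frac{Pe}4\le C_2\,16^m.
\]
The upper bound applies to the rate of every monotone estimator that uses $m$ point sensors. For $m\ge\ell+2$, the lower bound is achieved with the positions \eqref{eq:pos}.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:rate}, $\alpha^*(\xi)-r-Pe/4=\mu_*^2/Pe$, and no monotone estimator is faster than $\alpha^*(\xi)$.

For $m\ge\ell+2$, Lemma~\ref{le:place} gives $\mu_*\ge\frac{2\pi}3L\,4^{m-\ell-2}$. For the finitely many smaller values of $m$, it is enough that $\mu_*>\mu_1$. This proves the lower bound.

Given any $m$ sensors, take $d$ from Lemma~\ref{le:dir} and $\mu=2\pi d>\mu_1$. Then \eqref{eq:I} holds because $0<2b<\frac12$, and \eqref{eq:S} holds at every sensor because $b\le B/d$. Thus $p(\mu)\ge0$, and $\mu_*\le2\pi C_B4^m$.
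\end{proof}

\begin{remark}
(i) By Theorem~\ref{th:main}, the least number of sensors for which a positive observer of rate $\alpha$ exists is $\frac14\log_2\alpha+O(1)$ as $\alpha\to\infty$. By Proposition~\ref{pr:luen} and \eqref{eq:mun}, it is $\sqrt{Pe\,\alpha}/\pi+O(1)$ for positive Luenberger observers.

(ii) Equally spaced sensors lose this advantage. If all $x_j$ are multiples of $1/n$, then $p(2\pi n)\ge0$, and so $\alpha^*(\xi)\le\Lambda(2\pi n)$.

(iii) Exponential growth, with a smaller base, does not require precisely tuned positions. Take a sensor at the outlet and others at $1=x_1>\dots>x_n>0$, with $x_j\le2x_{j+1}$. At $\mu=\mu_*$, \eqref{eq:I} gives $sx_1>\frac14+b$. By \eqref{eq:S}, the numbers $sx_j$ avoid the interval $(\frac14+b,\frac34+b)$. They cannot jump over it, since the ratio of its endpoints exceeds $2$. Hence $\mu_*>3\pi/(2x_n)$.
\end{remark}

\section{NUMERICAL ILLUSTRATION}\label{s:num}
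We evaluate the above formulas for $Pe=2$ and $r=1$, the parameters used in \cite{PW}. Here $\mu_1\approx1.3065$, $\mu_D\approx2.0288$ and $\mu_2\approx3.6732$. An open-loop copy of the reactor converges at the rate $\Lambda(\mu_1)\approx2.35$. With the outlet sensor, positive Luenberger observers saturate at $\Lambda(\mu_D)\approx3.56$. The observer \eqref{eq:explicit} uses the same data and reaches the optimal rate $\Lambda(\mu_2)\approx8.25$.

For these parameters $L=2$, and \eqref{eq:pos} places the sensors at
\[
\zeta=1,\ 0,\ \tfrac12,\ \tfrac58,\ \tfrac{29}{32},\ \tfrac{125}{128},\ \dots
\]
Table~\ref{tab} compares the supremal Luenberger rate of Proposition~\ref{pr:luen} with the lower bound on $\alpha_m$ that follows from \eqref{eq:low}.

\begin{table}[h]
\caption{Rates with $m$ sensors ($Pe=2$, $r=1$)}\label{tab}
\centering
\begin{tabular}{lcccc}
\hline
$m$&3&4&5&6\\
\hline
Positive Luenberger observers&48&82&127&181\\
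All positive observers, at least&61&279&2\,726&37\,783\\
\hline
\end{tabular}
\end{table}

\section{CONCLUDING REMARKS}\label{s:conc}
Positivity alone limits the speed at which the reactant profile can be estimated. The limit is set by the first exponential solution that has a nonnegative record but takes negative values inside the reactor. Well-placed sensors postpone this obstruction to a rate of order $16^m$, and no placement does better. Most of the saturation observed with several sensors and positive Luenberger observers is thus due to the Luenberger structure.

The construction of Lemma~\ref{le:steer} moves slowly through $\Omega$, so a high rate may set in only after a long transient. We have not estimated the length of this transient, nor decided whether $\alpha^*(\xi)$ is attained for every configuration. Two further open questions are whether $\alpha_m/16^m$ converges, and what becomes of these rates under nonlinear kinetics.

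\end{document}
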